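# Computing Polyadic Decompositions with an Orthonormal Factor Beyond the Khatri–Rao Rank Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $I\times J\times K$ tensor has rank at most $IJ$. If the third factor matrix of a polyadic decomposition is column-wise orthonormal, the other two can nevertheless be identifiable when the number $R$ of terms is of order $IJ\min(I,J)$. The polynomial-time methods that we know of require $R\le IJ$. We show that this is not a computational limit. Let the first two factor matrices be Gaussian, the weights of bounded ratio, $I$ and $J$ large and polynomially related, and $R\le IJ\min(I,J)^{1-\varepsilon}$. Then, with high probability, these two matrices can be computed to any accuracy from the Gram matrix of an unfolding, at a cost $(IJ)^{O(1+R/IJ)}$ per digit. This is polynomial whenever $R$ is at most a fixed multiple of $IJ$. An approximate version allows noise and a deterministic incoherent second factor. We also decompose symmetric fourth-order tensors of dimension $n$, with $R\le n^{3-\varepsilon}$ Gaussian terms of comparable weight, at a cost $n^{O(1+R/n^2)}$ per digit.

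**Key words.** higher-order tensor, polyadic decomposition, orthogonality, underdetermined mixture, symmetric extension, random matrix, alternating least squares.

## 1. Introduction

A Polyadic Decomposition (PD) of a tensor $\mathcal X\in\mathbb F^{I\times J\times K}$, where $\mathbb F=\mathbb R$ or $\mathbb C$, is a sum of rank-1 terms

$$\mathcal X=\sum_{r=1}^R w_r\,a_r\circ b_r\circ q_r,\qquad w_r>0. \tag{1.1}$$

The vectors form the factor matrices $A$, $B$ and $Q$. We study the case where $Q$ is semi-unitary, that is, $Q^HQ=\mathrm{Id}$. In signal separation this says that the sources are uncorrelated. The task is then to identify the mixing matrix $A\odot B$, which has $IJ$ rows.

Sørensen, De Lathauwer, Comon, Icart and Deneire [18] showed that the constraint increases the number of terms that can be computed algebraically. Their conditions imply $R\le IJ$, as do those of the unconstrained methods in [4, 7, 12]. Likewise, the methods for symmetric fourth-order tensors in [5, 10, 15] need the rank of a square unfolding to equal the number of terms, which is therefore at most $n^2$ in dimension $n$.

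Identifiability extends much further. For large $I$ and $J$, the results of [2] show that generic $A$ and $B$ are determined up to $R$ of order $IJ\min(I,J)$. In the range $R>IJ$ the constraint is indispensable, since without it (1.1) is not even a shortest decomposition. But in this range the column space of $A\odot B$ is the whole space, so a subspace method has nothing to work with.

The first contribution of this paper is an algorithm for this range. For Gaussian $A$ and $B$, comparable weights and large, polynomially related $I$ and $J$, its cost is $(IJ)^{O(1+R/IJ)}$. Thus any fixed number of sources per row of the mixing matrix can be handled in polynomial time. For $I=J=n$, one can compute $n^{2+s}$ terms in time $\exp(O(n^s\log n))$ for every fixed $0\le s<1$. For $s>1$ the factors are not identifiable. The second contribution is a noise-tolerant approximate version in which only $A$ is random. The third is the same trade-off for random symmetric fourth-order tensors, such as the cumulant tensors of underdetermined mixtures. The constants in the exponents are large, and we make no claim of practical efficiency.

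The method replicates the second mode $\ell$ times and averages a centered Gram matrix over the copies. Each term keeps its strength, while the interference of the others falls to order $\sqrt{R/(\ell IJ)}$.

Several ingredients have precedents. The construction is the symmetric extension of [6], and Lancien [14] found the factor $\ell^{-1/2}$ for Gaussian matrices and fixed $\ell$. Trade-offs of this type are known for bounding the norm of a noise tensor [1, 16] and for finding one spike in independent noise [9, 13, 22]. In our problem the noise consists of the other terms, each as strong as the one sought, and all must be found. Our norm estimate adapts the moment comparison of [8] and [3]. The extraction step follows [15, 17], and the use of fresh data in alternating least squares (ALS) goes back to [11]. The low-degree bounds in [21] suggest that polynomial time cannot reach $n^{2+s}$ terms for $s>0$. We prove no lower bound on the cost.

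Section 2 states the recovery conditions. Section 3 analyzes the extended matrix. Sections 4 and 5 present the spectral algorithm and its refinement to arbitrary accuracy. Section 6 treats higher orders, and section 7 concludes.

**Notation.** The Kronecker, Khatri–Rao and Hadamard products are $\otimes$, $\odot$ and $*$. A bar denotes conjugation, $\|\cdot\|$ the Euclidean or spectral norm, and $x_+=\max(x,0)$. Scalar functions act on Hermitian matrices through their eigenvalues. A *Gaussian* matrix with $m$ rows has independent centered normal entries of variance $1/m$, circular if $\mathbb F=\mathbb C$.

We count real arithmetic operations. Eigenvalue and singular value decompositions are counted at polynomial cost, and random numbers are available. Constants $C,c>0$ depend at most on the fixed parameters $\varepsilon,\kappa$ below and may change from line to line.

The sine of the angle between the lines through $x$ and $y$ is $d(x,y)$. A dominant left singular vector of $M$ is $\operatorname{dom}M$. Projecting orthogonally to $x$ shows that

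$$\|M-xy^H\|\le\zeta\|x\|\|y\|\quad\Longrightarrow\quad d(\operatorname{dom}M,x)\le2\zeta. \tag{1.2}$$

We use three inequalities from [19] for $D\times D$ matrices. In the first two, the $X_j$ are independent and Hermitian, and the failure probability is at most $2De^{-u}$.

- **(T1)** If $\mathbb EX_j=0$ and $\pm\mathbb EX_j^p\preceq p!\,b^{p-2}V_j$ for all $p\ge2$, then $\|\sum X_j\|\le C(\sqrt{u\|\sum V_j\|}+ub)$. If $\|X_j\|\le b$, one may take $V_j=\mathbb EX_j^2$.
- **(T2)** If $0\preceq X_j\preceq b\,\mathrm{Id}$ and $M=\sum\mathbb EX_j$, then $\|\sum X_j-M\|\le C(\sqrt{ub\|M\|}+ub)$.
- **(T3)** If $\sum M_jM_j^H$ and $\sum M_j^HM_j$ have norm at most $t^2$ and the $g_j$ are independent standard normal, then $\mathbb E\|\sum g_jM_j\|\le Ct\sqrt{\log 2D}$.

## 2. Recovery Conditions

As in [18], we eliminate $Q$. The unfolding $X=(A\odot B)\operatorname{diag}(w)Q^T$ has the Gram matrix

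$$Y=XX^H=\sum_{r=1}^R\lambda_r\,a_ra_r^H\otimes b_rb_r^H,\qquad\lambda_r=w_r^2. \tag{2.1}$$

Conversely, every decomposition of $Y$ of this form with $R$ positive weights yields a PD (1.1) with a semi-unitary factor. Counting parameters, generic identifiability requires

$$R\le I^2J^2/(I+J-1)\le IJ\min(I,J).$$

With section 6 in mind, we allow weights of both signs in the sum (2.1) and assume

$$\lambda_r\in\mathbb R,\qquad 1/\kappa\le|\lambda_r|\le1. \tag{2.2}$$

The weights are deterministic and unknown. The numbers $R,\varepsilon,\kappa$ are known.

### 2.1. Two random factors

**Theorem 2.1.** *Fix $0<\varepsilon<1$ and $\kappa\ge1$. Let $n=\min(I,J)$ be sufficiently large, and assume*

$$\max(I,J)\le n^\kappa,\qquad 2\le R\le IJ\,n^{1-\varepsilon}.$$

*Let $A$ and $B$ be independent Gaussian matrices, and let $Y$ be the sum in (2.1) with weights (2.2). Given $Y$ and $0<\delta<1/2$, a randomized algorithm returns, with probability at least $1-1/n$, all $R$ terms in factored form, each with Frobenius error at most $\delta$. Its cost is at most*

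$$(IJ)^{C(1+R/IJ)}\log(1/\delta).$$

**Corollary 2.2.** *Let $\mathcal X$ be given by (1.1), with $A$, $B$ and $\lambda_r=w_r^2$ as in Theorem 2.1 and any semi-unitary $Q$. With the same probability one can compute $\hat A$, $\hat B$ and a semi-unitary $\hat Q$ with the following properties. The matrix $\hat A\odot\hat B$ is within Frobenius distance $\delta$ of $(A\odot B)\operatorname{diag}(w)$, up to permutation and unimodular scaling of columns, and*

$$\|X-(\hat A\odot\hat B)\hat Q^T\|_F\le\delta.$$

*The additional cost is $K(IJ)^C$.*

*Proof.* Theorem 2.1 with tolerance $\delta/(CR)$ gives $\hat A\odot\hat B$. The true $Q$, suitably permuted and scaled, has residual at most $\delta$. So does the solution of the semi-unitary Procrustes problem, which takes one SVD [18]. □

For $R>IJ$ the matrix $Q$ itself is not determined by $\mathcal X$, as is usual for the sources of an underdetermined mixture.

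### 2.2. One deterministic factor

Let $\Phi$ be the orthogonal projector of $\mathbb F^J\otimes\mathbb F^J$ onto the vectorized identity matrix. For $B$ with unit columns put

$$\mu=\max_{r\ne s}|b_r^Hb_s|,\qquad \nu=\|(\mathrm{Id}-\Phi)(B\odot B)\|.$$

**Theorem 2.3.** *Fix $0<\varepsilon<1/2$ and $\kappa\ge1$. Let $I$ be sufficiently large, $2\le J\le I^\kappa$ and $R\ge2$. Let $B$ be a fixed matrix with unit columns and*

$$\mu\le I^{-\varepsilon},\qquad\nu\le I^{1/2-\varepsilon},\qquad\|B\|\le I^{1-\varepsilon}. \tag{2.3}$$

*Let the $a_r$ be independent and uniform on the unit sphere, and assume (2.2). Suppose that*

$$Y=\sum_r\lambda_r\,a_ra_r^H\otimes b_rb_r^H+\sigma\,\mathrm{Id}+\Delta,$$

*where $\sigma\in\mathbb R$ and $\Delta$ is any Hermitian matrix with $\|\Delta\|\le I^{-\varepsilon}$. Let $\ell$ be an integer with*

$$C(1+\|B\|^2/I)\le\ell\le I^{1-\varepsilon}.$$

*Then Algorithm 1 has cost at most $I^CJ^{C\ell}$. With probability at least $1-I^{-2}$ its output satisfies, after a permutation and for all $r$,*

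$$d(\hat a_r,a_r),\ d(\hat b_r,b_r)\le C\gamma,\qquad \gamma=\Big(\mu^2+\frac{\nu}{\sqrt I}+\frac{\|B\|}{I}\Big)\log I+\|\Delta\|.$$

The term $\sigma\,\mathrm{Id}$ accounts for white noise of any power, and $\Delta$ for errors in an estimated covariance. We prove Theorem 2.3 first.

## 3. The Extended Matrix

Sections 3 and 4 use the assumptions of Theorem 2.3. The symbol $o(1)$ refers to $I\to\infty$ and is uniform in all other data. Note that $1/I\le\gamma\le4I^{-\varepsilon}\log I$. Fix the constants

$$\theta=(240\kappa)^{-2},\quad\rho=\frac{\sqrt\theta}{40},\quad h=\Big\lceil\frac{4\kappa+10}{\varepsilon}\Big\rceil,\quad k=3h,\quad\alpha=\frac{\rho^2}{2k},\quad\beta=\Big(\frac2\theta\Big)^k.$$

We may assume $\ell\ge2k/\theta$. Since $R\le J\|B\|^2\le I^{\kappa+2}$, we have

$$R^2I^{-h\varepsilon/2}\le1/I. \tag{3.1}$$

In particular, the Gram matrix of the vectors $b_r^{\otimes h}$ is within $1/(IR)$ of the identity. The polar decomposition gives orthonormal vectors $u_r$ with

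$$\|u_r-b_r^{\otimes h}\|\le1/(IR). \tag{3.2}$$

### 3.1. Construction

Let $\operatorname{Tr}_1$ be the partial trace over the first mode, and put $S_r=a_ra_r^H-\mathrm{Id}/I$. Define

$$Z=Y-\frac1I\,\mathrm{Id}\otimes\operatorname{Tr}_1Y=\sum_r\lambda_rS_r\otimes b_rb_r^H+\Delta',\qquad\|\Delta'\|\le2\|\Delta\|.$$

Let $\mathcal S$ be the symmetric subspace of $(\mathbb F^J)^{\otimes\ell}$. The *extended matrix* $H$ is the restriction to $\mathbb F^I\otimes\mathcal S$ of $\ell^{-1}\sum_jZ^{(j)}$, where $Z^{(j)}$ applies $Z$ to $\mathbb F^I$ and the $j$th copy of $\mathbb F^J$.

For a unit vector $b$, let $N(b)=\ell^{-1}\sum_j(bb^H)^{(j)}$ on $\mathcal S$, and put $N_r=N(b_r)$. Then

$$\Big\|H-\sum_r\lambda_rS_r\otimes N_r\Big\|\le2\|\Delta\|. \tag{3.3}$$

The eigenvalues of $N(b)$ lie in $\{0,1/\ell,\dots,1\}$. On this set define

$$f(x)=\binom{\ell x}{k}\Big/\binom{\ell}{k},\qquad F(b)=f(N(b)).$$

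The matrix $F(b)$ is the average of the products of $k$ distinct projectors $(bb^H)^{(j)}$. It is therefore the compression of $(bb^H)^{\otimes k}\otimes\mathrm{Id}$ to $\mathcal S$.

The number $f(x)$ is the probability that $k$ positions drawn without replacement all lie in a given fraction $x$ of the positions. A union bound gives $f(x)\ge1-k(1-x)$. Also $f(x)\ge(x/2)^k$ for $x\ge\theta$. Hence

$$(x-1+1/k)_+\le f(x)/k,\qquad(x-\theta)_+\le\beta f(x). \tag{3.4}$$

### 3.2. Norm estimates

In the following lemma the leading constant is one, and the dimension $D$ may be almost exponential in $I$ without affecting it. Both facts will be needed.

**Lemma 3.1.** *Let $T_1,\dots,T_R$ be fixed Hermitian $D\times D$ matrices with $\|T_r\|\le1$ and $\|\sum T_r^2\|\le m$, where $m\le I$ is a positive integer. For even $p\le I$,*

$$\mathbb E\Big\|\sum_rS_r\otimes T_r\Big\|^p\le ID\Big(1+C\sqrt{(m+p)/I}\Big)^p,$$

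*with an absolute constant $C$.*

*Proof.* Write $a_r=g_r/\|g_r\|$, where the $g_r$ are the columns of a Gaussian matrix, and put $W_r=g_rg_r^H-\mathrm{Id}/I$. Then $\mathbb E[W_r\mid a_r]=S_r$. By Jensen's inequality it suffices to bound

$$\mathbb E\operatorname{Tr}\Big(\sum_rW_r\otimes T_r\Big)^p=\sum_{r_1,\dots,r_p}\mathbb E\operatorname{Tr}(W_{r_1}\cdots W_{r_p})\operatorname{Tr}(T_{r_1}\cdots T_{r_p}). \tag{3.5}$$

Expand the first trace in entries and apply Wick's formula. The centering removes exactly those pairings that join the two Gaussian variables of some factor $W_{r_j}$. Every other pairing has a nonnegative weight and forces the indices $r_j$ of joined factors to agree. Grouping pairings by their connected components gives

$$\mathbb E\operatorname{Tr}(W_{r_1}\cdots W_{r_p})=\sum_\pi c_\pi\,\mathbf 1[\,j\mapsto r_j\text{ is constant on the blocks of }\pi\,].$$

Here $\pi$ runs over the partitions of $\{1,\dots,p\}$ without singletons, and $c_\pi\ge0$ does not depend on $R$.

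For such a partition, with $|\pi|$ blocks, we claim that

$$\Big\|\sum_{r\text{ constant on the blocks}}T_{r_1}\cdots T_{r_p}\Big\|\le m^{|\pi|}.$$

Attach to every block an auxiliary space with orthonormal basis $e_0,\dots,e_R$. At the first position of the block place $\sum_re_0e_r^T\otimes T_r$, at its last position $\sum_re_re_0^T\otimes T_r$, and at its other positions $\sum_re_re_r^T\otimes T_r$. Let these act as the identity on the other auxiliary spaces. Their norms are at most $\sqrt m$, $\sqrt m$ and $1$. Compressing the ordered product to $e_0\otimes\cdots\otimes e_0$ gives the sum above, which proves the claim.

Thus (3.5) is at most

$$D\sum_\pi c_\pi m^{|\pi|}=D\,\mathbb E\operatorname{Tr}\big(GG^H-(m/I)\mathrm{Id}\big)^p\le ID\,\mathbb E\max(1,\|G\|)^{2p},$$

where $G$ is Gaussian of size $I\times m$. The equality is (3.5) for $m$ scalar coefficients equal to one. Finally, $\|G\|\le1+C(\sqrt m+t)/\sqrt I$ with probability at least $1-2e^{-t^2}$. This is [20, Theorem 4.6.1], whose proof applies over both fields. Integrating the tail completes the proof. □

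**Lemma 3.2.** *We have $\|\sum_rN_r^2\|\le3\|B\|^2/\ell+6\nu^2$. Moreover, $\sum_r|b_r^Hb|^4\le6\nu^2$ for all unit $b$.*

*Proof.* Since $\|\Phi(b\otimes b)\|^2\le1/J$ for unit $b$,

$$\sum_r(b_rb_r^H)^{\otimes2}\preceq2\nu^2\,\mathrm{Id}+2(R/J)\Phi.$$

Comparing Frobenius and spectral norms gives $R/J\le\|B\|^2$ and $R/J^2\le2\nu^2$. The second assertion follows.

Let $\Phi^{(ij)}$ act on copies $i$ and $j$. For distinct $i,j,j'$ we have $\|\Phi^{(ij)}\Phi^{(ij')}\|=1/J$, so $\|\sum_{j\ne i}\Phi^{(ij)}\|\le1+\ell/J$. Separating equal and distinct copies in $N_r^2$ gives

$$\Big\|\sum_rN_r^2\Big\|\le\frac{\|B\|^2}{\ell}+2\nu^2+\frac{2R}{J}\Big(\frac1\ell+\frac1J\Big),$$

which implies the first assertion. □

For a matrix $M$ on $\mathbb F^I\otimes\mathbb F^J$, write

$$M(b)=(\mathrm{Id}\otimes b)^HM(\mathrm{Id}\otimes b),\qquad M[a]=(a\otimes\mathrm{Id})^HM(a\otimes\mathrm{Id}).$$

Let $Z_r=Z-\lambda_rS_r\otimes b_rb_r^H$.

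**Proposition 3.3.** *The following hold together with probability at least $1-I^{-3}$.*

*(i) For $\tau=\theta$ and for every $\tau=(1-1/k)|\lambda_s|$, $1\le s\le R$,*

$$\Big\|H-\sum_r\operatorname{sgn}(\lambda_r)\,S_r\otimes(|\lambda_r|N_r-\tau)_+\Big\|\le(1+\alpha)\tau+2\|\Delta\|.$$

*(ii) $|a_r^Ha_s|\le I^{-1/4}$ for $r\ne s$.*

*(iii) $\|Z_r(b_r)\|\le C\gamma$ and $\|Z_r[a_r]\|\le C\gamma$ for all $r$.*

*Proof.* All the thresholds satisfy $\tau\ge\theta$. Put

$$T_r=\operatorname{sgn}(\lambda_r)\min(|\lambda_r|N_r,\tau)/\tau,$$

so that $T_r^2\preceq N_r^2/\theta^2$. Choose $m=p=2\lfloor cI\rfloor$, with $c$ so small that the bracket in Lemma 3.1 is at most $1+\alpha/2$. Lemma 3.2, (2.3) and the lower bound on $\ell$ give $\|\sum T_r^2\|\le m$. Also $D\le J^\ell=e^{o(I)}$. By Markov's inequality,

$$\mathbb P\Big(\Big\|\sum_rS_r\otimes T_r\Big\|>1+\alpha\Big)\le ID\Big(\frac{1+\alpha/2}{1+\alpha}\Big)^p\le e^{-c'I}.$$

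A union bound and (3.3) prove (i). Part (ii) is concentration on the sphere.

For (iii), the contribution of $\Delta'$ is at most $2\|\Delta\|$. The rest of $Z_r(b_r)$ is $\sum_{s\ne r}\lambda_s|b_s^Hb_r|^2S_s$. Its summands have norm at most $\mu^2$, and its variance has norm at most $6\nu^2/I$ by Lemma 3.2.

The rest of $Z_r[a_r]$ is $\sum_{s\ne r}\lambda_s\xi_sb_sb_s^H$, with $\xi_s=|a_s^Ha_r|^2-1/I$. Given $a_r$, the $\xi_s$ are independent and centered, and $\mathbb E|\xi_s|^j\le j!(C/I)^j$. We may thus take $b=C/I$ and $V_s=(C/I)^2b_sb_s^H$ in (T1). Applying (T1) with $u=C\log I$ to both sums proves (iii). □

## 4. The Spectral Algorithm

Throughout this section the conclusions of Proposition 3.3 are assumed.

### 4.1. Testing and refining a candidate

A unit vector $b$ *passes the test* if the two largest singular values of $Z(b)$ satisfy

$$\sigma_1\ge1/(2\kappa),\qquad\sigma_2\le6\theta.$$

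To *refine* $b$ is to perform the updates $a\leftarrow\operatorname{dom}Z(b)$, $b\leftarrow\operatorname{dom}Z[a]$ a total of $\lceil\log_2I\rceil+1$ times.

**Lemma 4.1.** *If $b$ passes the test, then its refinement $(\hat a,\hat b)$ satisfies $d(\hat a,a_r),d(\hat b,b_r)\le C\gamma$ for some $r$. If $d(b,b_r)\le\sqrt\theta$, then $b$ passes the test and the conclusion holds for this $r$.*

*Proof.* **Step 1: the contractions of $Z$.** For any unit $b$, compress Proposition 3.3(i) with $\tau=\theta$ by the vector $b^{\otimes\ell}$. This gives

$$\Big\|Z(b)-\sum_sc_sS_s\Big\|\le2\theta,\qquad c_s=\operatorname{sgn}(\lambda_s)\,(b^{\otimes\ell})^H(|\lambda_s|N_s-\theta)_+\,b^{\otimes\ell}. \tag{4.1}$$

Put $x_s=|b_s^Hb|^2$. The definition of $c_s$ and (3.4) show that

$$|c_s-\lambda_sx_s|\le\theta,\qquad|c_s|\le\min(x_s,\beta x_s^k).$$

For any index set $\Omega$, Gershgorin's theorem gives $\sum_{s\in\Omega}x_s\le1+|\Omega|\mu$. Thus the set $\Omega=\{s:x_s\ge I^{-\varepsilon/2}\}$ has at most $2I^{\varepsilon/2}$ elements, and the sum of the $x_s$ over $\Omega\cup\{r\}$ is at most $1+o(1)$ for every $r$. Also,

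$$\sum_{s\notin\Omega}|c_s|\le\beta I^{-\varepsilon/2}\sum_sx_s^h=o(1),$$

because the $b_s^{\otimes h}$ are nearly orthonormal. Hence, for every $r$,

$$\sum_{s\ne r}|c_s|\le d(b,b_r)^2+o(1),\qquad\sum_s|c_s|\le1+o(1). \tag{4.2}$$

For unit $a$ and $s\ne r$, Proposition 3.3(ii) gives $|a^HS_sa|\le d(a,a_r)^2+o(1)$. Therefore

$$|(a\otimes b)^HZ_r(a\otimes b)|\le4\theta+d(a,a_r)^2\,d(b,b_r)^2. \tag{4.3}$$

**Step 2: local convergence.** Fix unit vectors $a$ and $v\perp b_r$. By (4.3), the real polynomial

$$a^HZ_r(b_r+tv)\,a=p_0+p_1t+p_2t^2$$

has modulus at most $10\theta$ for $|t|\le\sqrt\theta$. Thus $|p_1|\le10\sqrt\theta$ and $|p_2|\le20$. Proposition 3.3(iii) gives $|p_0|\le C\gamma$. Consequently, if $\eta=d(b,b_r)\le\sqrt\theta$, then

$$\|Z_r(b)\|\le C\gamma+30\sqrt\theta\,\eta.$$

Now $Z(b)=\lambda_r(1-\eta^2)(a_ra_r^H-\mathrm{Id}/I)+Z_r(b)$. By (1.2) and the choice of $\theta$,

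$$d(\operatorname{dom}Z(b),a_r)\le120\kappa\sqrt\theta\,\eta+C\gamma=\eta/2+C\gamma.$$

The same argument applies to $Z[a]=\lambda_r(|a_r^Ha|^2-1/I)b_rb_r^H+Z_r[a]$. So once either vector is within $\sqrt\theta$ of its counterpart in term $r$, all later iterates stay that close, and their errors decrease geometrically to $C\gamma$.

**Step 3: the test.** If $d(b,b_r)\le\sqrt\theta$, then (4.3) puts $Z(b)$ within $6\theta$ of a rank-1 matrix of norm at least $(1-\theta)/\kappa$. Hence $b$ passes.

Conversely, suppose that $b$ passes. Let $M=\sum_sc_sa_sa_s^H$ and choose $r$ with $|c_r|$ maximal. By (4.2) and Proposition 3.3(ii),

$$\|M\|\le\Big\|\sum_s|c_s|a_sa_s^H\Big\|\le|c_r|+o(1),\qquad\|Ma_r-c_ra_r\|=o(1).$$

Since $\|Z(b)-M\|\le2\theta+o(1)$, we obtain $|c_r|\ge1/(3\kappa)$ and $\|Z(b)a_r-c_ra_r\|\le3\theta$. Projecting orthogonally to $a=\operatorname{dom}Z(b)$ gives

$$|c_r|\,d(a,a_r)\le\sigma_2+3\theta\le9\theta.$$

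Thus $d(a,a_r)\le27\kappa\theta\le\sqrt\theta$, and Step 2 applies. □

### 4.2. The leading eigenvector

Suppose that unit vectors $\hat b_s$ with $d(\hat b_s,b_s)\le C\gamma$ have been found for the indices $s$ in a proper subset $\mathcal D$ of $\{1,\dots,R\}$. We suppress these terms by forming

$$H_\pm=\pm H-2\beta\,\mathrm{Id}\otimes\sum_{s\in\mathcal D}F(\hat b_s). \tag{4.4}$$

We view a vector of $\mathbb F^I\otimes\mathcal S$ as a third-order tensor. Its first mode consists of the copies $1,\dots,h$ of $\mathbb F^J$, its second of the copies $h+1,\dots,2h$, and its third of everything else.

**Lemma 4.2.** *For at least one choice of sign, every unit eigenvector $\psi$ for the largest eigenvalue of $H_\pm$ has the form*

$$\psi=\sum_{r\notin\mathcal D}\chi_r\,u_r\circ u_r\circ z_r+\mathcal E,\qquad\|\mathcal E\|_F\le\rho, \tag{4.5}$$

*with $\chi_r\ge0$ and orthonormal $z_r$.*

*Proof.* Choose $j\notin\mathcal D$ with $\lambda=|\lambda_j|$ maximal. Take the sign of $\lambda_j$ and put $\tau=(1-1/k)\lambda$.

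Choose phases so that $\|\hat b_s-b_s\|\le C\gamma$. Inner products between true or estimated vectors with different indices have modulus at most $I^{-\varepsilon/2}$. The Gram matrix of the differences $b_s^{\otimes k}-\hat b_s^{\otimes k}$ thus has diagonal entries $o(1)$ and other entries of modulus at most $4I^{-k\varepsilon/2}$. By (3.1) its norm is $o(1)$. Hence

$$\sum_{s\in\mathcal D}F(b_s)\preceq2\sum_{s\in\mathcal D}F(\hat b_s)+o(1)\,\mathrm{Id}.$$

By (3.4), the matrix $(|\lambda_r|N_r-\tau)_+$ is at most $\beta F(b_r)$ for $r\in\mathcal D$, and at most $(\lambda/k)F(b_r)$ for $r\notin\mathcal D$. Since $\pm S_r\preceq\mathrm{Id}$, Proposition 3.3(i) gives

$$H_\pm\preceq\big((1+\alpha)\tau+o(1)\big)\mathrm{Id}+\frac\lambda k\,\mathrm{Id}\otimes\sum_{r\notin\mathcal D}F(b_r).$$

On the other hand, the Rayleigh quotient of $H_\pm$ at $a_j\otimes b_j^{\otimes\ell}$ is at least $\lambda-o(1)$, by Proposition 3.3(iii) and (3.1). Comparing the two bounds yields

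$$\sum_{r\notin\mathcal D}\psi^H\big(\mathrm{Id}\otimes F(b_r)\big)\psi\ge1-k\alpha-o(1).$$

The $r$th summand is the squared norm of the contraction of $\psi$ with $b_r^{\otimes3h}$. By (3.2), replacing these vectors by $u_r^{\otimes3}$ changes the sum by $o(1)$. So the projection of $\psi$ onto the sum of the mutually orthogonal spaces $u_r^{\otimes3}\otimes(\text{remaining modes})$, $r\notin\mathcal D$, has squared norm at least $1-2k\alpha=1-\rho^2$. This is (4.5). The $z_r$ are orthogonal because $z_r$ contains the factor $u_r$. □

### 4.3. Extraction of a term

The tensor (4.5) is close to one with three orthonormal factors, but its weights are arbitrary. Consider the following *trial*.

1. Choose $t$ uniformly among the powers of two in $[(\rho\sqrt{8R})^{-1},4/\rho]$.
2. For $i=1,2$, let $P_i$ be the orthogonal projector that removes the left singular vectors of the mode-$i$ unfolding of $\psi$ with singular value greater than $t$.
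3. Draw a standard normal vector $g$. With $\Psi_l$ the frontal slices of $\psi$, form $M(g)=\sum_lg_lP_1\Psi_lP_2^T$ and return $\hat u=\operatorname{dom}M(g)$.

**Lemma 4.3.** *If the unit tensor $\psi$ satisfies (4.5), then with probability at least $I^{-C}$ a trial returns $\hat u$ with $d(\hat u,u_r)\le16\rho$ for some $r\notin\mathcal D$.*

*Proof.* Contract $\mathcal E$ with $\bar u_r$ in the first mode, with $\bar u_r$ in the second, or with $\bar z_r$ in the third. Let $\eta_r^2$ be the sum of the three squared norms. Then

$$\sum_r(\eta_r^2+\rho^2/R)\le4\rho^2\le8\rho^2\sum_r\chi_r^2.$$

So some $r$ satisfies $\eta_r\le3\rho\chi_r$ and $\chi_r^2\ge1/(8R)$. With probability at least $c/\log I$ we have $\chi_r/\rho\le t<2\chi_r/\rho$. Assume this.

The contraction of $\psi$ with $\bar u_r$ in either of the first two modes has norm at most $2\chi_r$. Hence $\|u_r-P_iu_r\|\le2\chi_r/t\le2\rho$, and

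$$\|M(\bar z_r)-\chi_ru_ru_r^T\|\le7\rho\chi_r.$$

Write $g=\xi\bar z_r+g'$, with $\xi$ standard normal and independent of $g'$. By the definition of the $P_i$, the matrices $P_1\Psi_lP_2^T$ satisfy the hypothesis of (T3). Their size is $J^h\le I^C$, so

$$\mathbb E\|M(g')\|\le\mathbb E\|M(g)\|\le Ct\sqrt{\log I}.$$

Thus $\|M(g')\|\le C_1\chi_r\sqrt{\log I}$ with probability at least $1/2$, for a constant $C_1$. Independently, $|\xi|\ge C_1\sqrt{\log I}/\rho$ with probability at least $I^{-C}$. On both events $M(g)/\xi$ is within $8\rho\chi_r$ of $\chi_ru_ru_r^T$, and (1.2) applies. □

**Algorithm 1. Spectral computation of the factors.**

Form $Z$ and $H$, and start with an empty list of pairs. Repeat $R$ times:

1. Form the two matrices (4.4) from the list, and compute a unit eigenvector for the largest eigenvalue of each.
2. Run $I^C$ trials on each eigenvector. Reshape every output to size $J\times J^{h-1}$ and take its dominant left singular vector as a candidate.
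3. Refine the candidates that pass the test. Add one refined pair $(\hat a,\hat b)$ such that $|\hat b^H\hat b_s|\le1/2$ for all listed $\hat b_s$.

*Proof of Theorem 2.3.* By Lemma 4.1 and $\mu=o(1)$, the list always consists of $C\gamma$-accurate estimates of distinct terms.

In each round, Lemmas 4.2 and 4.3 show that, except with probability $e^{-I}$, some trial gives $d(\hat u,b_r^{\otimes h})\le17\rho$ for an unlisted $r$. Apply (1.2) to the reshaped vector with $\zeta=18\rho$. The candidate is within $36\rho\le\sqrt\theta$ of $b_r$. By Lemma 4.1 it passes the test, and its refinement is eligible in step 3. So every round adds a term.

There are at most $I^C$ matrix operations, on matrices of size at most $IJ^\ell$. This gives the cost. □

## 5. Refinement by Least Squares

We now assume the hypotheses of Theorem 2.1 and put $\omega=n^{-\varepsilon/2}$. Algorithm 1 gives errors of order $\omega$ up to logarithms. This is too large for a direct Gauss–Newton analysis, since the errors of many terms may be aligned. We first reduce them by a fixed number of ALS steps, each using new rows of $A$ and $B$.

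We write $x\prec y$ if $x\le(\log n)^Cy$ outside an event whose probability is smaller than every power of $1/n$. All dimensions are polynomial in $n$, so union bounds over indices preserve this relation.

### 5.1. Random Khatri–Rao products

**Lemma 5.1.** *Let $U$ be Gaussian of size $m\times R$. Let $V$ and $\Psi\succeq0$ be independent of $U$, and let the columns of $V$ have norm $\prec1$. Put $G=V^HU^HUV$ and $\Sigma=V^HV$. Then*

$$\|(G-\Sigma)*\Psi\|\prec\frac{\|\Psi\|}m+\sqrt{\frac{\|\Psi\|\,\|\Sigma*\Psi\|}m}.$$

*In particular, $\|G*\Psi\|\prec\|\Sigma*\Psi\|+\|\Psi\|/m$.*

*Proof.* Let $D_j$ be the diagonal matrix holding row $j$ of $UV$. Then $G*\Psi=\sum_jD_j^H\Psi D_j$ is a sum of independent positive semidefinite matrices with total mean $\Sigma*\Psi$. By Gaussian tail bounds, discarding summands with $\|D_j\|^2>(\log n)^C/m$ affects the sum with negligible probability and its mean by $o(\|\Psi\|/m)$. Apply (T2) with $u=\log^2n$. □

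**Lemma 5.2.** *Let $U_1,\dots,U_4$ be independent Gaussian matrices of sizes $n_i\times R$. Suppose that $n_i\ge cn$ and that $R\le C\omega^2n_in_jn_l$ for distinct $i,j,l$.*

*(i) Let $M_1,M_2,M_3$ be $R\times R$ matrices of norm $\prec1$, independent of the $U_i$. Put $\Sigma_i=M_i^HM_i$ and $L=U_1M_1\odot U_2M_2\odot U_3M_3$. Then*

$$\|L^HL-\Sigma_1*\Sigma_2*\Sigma_3\|\prec\omega.$$

*(ii) Let $\mathcal T_r$ be the tangent space to the rank-1 tensors at the outer product of the $r$th columns of $U_1,\dots,U_4$. Uniformly over $t_r\in\mathcal T_r$,*

$$\Big|\Big\|\sum_rt_r\Big\|_F^2-\sum_r\|t_r\|_F^2\Big|\prec\omega\sum_r\|t_r\|_F^2.$$

*Proof.* (i) We have $L^HL=G_1*G_2*G_3$, where $G_i=M_i^HU_i^HU_iM_i$ has diagonal entries $\prec1$. If $\Psi\succeq0$ has diagonal entries $\prec1$, then Schur's inequality gives

$$\|\Sigma_i*\Psi\|\le\|\Sigma_i\|\max_r\Psi_{rr}\prec1.$$

Starting from the all-ones matrix, two applications of Lemma 5.1 give $\|G_2*G_3\|\prec1+R/(n_2n_3)$. Now replace $G_1,G_2,G_3$ successively by their means. Lemma 5.1, with $\Psi=G_2*G_3$, then $\Sigma_1*G_3$, then $\Sigma_1*\Sigma_2$, shows that each change is $\prec\omega$.

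(ii) The space $\mathcal T_r$ is spanned by the tensors obtained by replacing one of the four vectors by a coordinate vector. Each $t_r$ has such an expansion with coefficient norm $\prec\|t_r\|_F$. It suffices to show that the part of the Gram matrix of these tensors that links different values of $r$ has norm $\prec\omega$. This can be checked for two modes at a time.

For replacements in modes 1 and 2, the Gram matrix is $\Psi*G_3*G_4$. Here $\Psi$ is the Gram matrix of $[\mathrm{Id}\otimes U_2,\ U_1\otimes\mathrm{Id}]$, and $G_i=V^HU_i^HU_iV$, where each column of $V$ is the coordinate vector of the relevant index $r$. We have

$$\|\Psi\|\prec1+R/\min(n_1,n_2).$$

Hadamard multiplication by $V^HV$ keeps the diagonal blocks with equal $r$. For $\Psi$ and $\Psi*G_3$ these blocks have norm $\prec1$. Lemma 5.1 first gives $\|\Psi*G_3\|\prec1+R/(n_3\min(n_1,n_2))$. A second application shows that $\Psi*G_3*G_4$ differs from a block diagonal matrix by $\prec\omega$ in norm. □

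### 5.2. ALS on new rows

Fix an integer $T$, to be chosen in terms of $\varepsilon$ and $\kappa$. Select disjoint row blocks $A_t,A'_t$ of $A$, for $0\le t\le T$, each with $\lfloor I/(2T+2)\rfloor$ rows. Select $B_t,B'_t$ from $B$ in the same way. Rescale the blocks so that they are Gaussian in our normalization. Their sizes satisfy the assumptions of Lemma 5.2. Put $\Lambda=\operatorname{diag}(\lambda_r)$ and

$$L_t=A_t\odot\bar B_t\odot B'_t,\qquad L'_t=B_t\odot\bar A_t\odot A'_t.$$

Up to known scale factors, the entries of $A\Lambda L_t^H$ and $B\Lambda L_t'^H$ are entries of $Y$. We describe the estimates of $A$. Those of $B$ are obtained symmetrically, using $L'_t$.

**Initialization.** Apply Algorithm 1 to the principal submatrix of $Y$ belonging to the blocks with $t=0$. Condition on $B_0,B'_0$ and on the column norms of the stacked matrix formed by $A_0,A'_0$. After normalization and a known rescaling, (2.2) holds with $4\kappa$ in place of $\kappa$, except with negligible probability.

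For a uniform unit vector $b\in\mathbb F^m$ we have $\mathbb Ebb^H=\mathrm{Id}/m$. With $\Pi$ the swap matrix,

$$\mathbb E(bb^H)^{\otimes2}=\frac{\mathrm{Id}+\Pi+m\Phi}{m(m+2)}\quad(\mathbb F=\mathbb R),\qquad\mathbb E(bb^H)^{\otimes2}=\frac{\mathrm{Id}+\Pi}{m(m+1)}\quad(\mathbb F=\mathbb C). \tag{5.1}$$

By (T2) and concentration on the sphere, the normalized second factor $\tilde B$ satisfies

$$\|\tilde B\|^2\le C(R/J+\log^2n),\qquad\nu^2\le C(R/J^2+\log^2n),\qquad\mu\prec J^{-1/2},$$

again except with negligible probability. So Theorem 2.3 applies with $\varepsilon/(5\kappa)$ in place of $\varepsilon$, with $\ell=\lceil C(1+R/IJ)\rceil$ and with $\gamma\prec\omega$. It fails with probability $O(n^{-2})$. We assume success and label the terms in the order found.

The output gives a matrix $\tilde L$ whose columns equal those of $L_0$ up to unimodular scalars and errors $\prec\omega$. Among matrices $W$ with $\|W\|\le2$, minimize the largest column norm of $W-\tilde L$, to additive accuracy $1/n$. This convex problem is solvable in polynomial time. Set

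$$\hat A^{(0)}=(A\Lambda L_0^H)\,W.$$

**Iteration.** For $t=1,\dots,T$, form $\hat L_t$ as $L_t$, but from the corresponding rows of $\hat A^{(t-1)}$ and $\hat B^{(t-1)}$. Perform the least squares update

$$\hat A^{(t)}=(A\Lambda L_t^H)\,\hat L_t(\hat L_t^H\hat L_t)^{-1}. \tag{5.2}$$

**Proposition 5.3.** *Up to nonzero column scaling, $\hat A^{(t)}=A(\mathrm{Id}+E)$, where $E$ has zero diagonal, is independent of the blocks with index greater than $t$, and satisfies*

$$\|E\|\prec1,\qquad\max_r\|Ee_r\|\prec\omega,\qquad\|E\|_F\prec\omega^{t+1}\sqrt R.$$

*Here $e_r$ is the $r$th coordinate vector. The same holds for $\hat B^{(t)}$.*

*Proof.* Each estimate has the form $A\Lambda L_t^HW$, where $W$ depends only on blocks with index at most $t$ and on the random choices of Algorithm 1. This gives the independence.

By Lemma 5.2(i), $\|L_t^HL_t-\mathrm{Id}\|\prec\omega$. Suppose that, after column scaling,

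$$\|W\|\prec1,\qquad\max_r\|(W-L_t)e_r\|\prec\omega. \tag{5.3}$$

Then $L_t^HW-\mathrm{Id}$ has norm $\prec1$ and columns of norm $\prec\omega$. Conjugating by $\Lambda$ and scaling the diagonal to one gives the first two bounds on $E$, together with

$$\|E\|_F\le C\|L_t^HW-\mathrm{Id}\|_F.$$

For $t=0$, the matrix $L_0$ with suitable column phases is feasible in the convex problem. So (5.3) holds, and all three bounds follow.

Let $t\ge1$. Column scaling of the previous estimates only scales the columns in (5.2), so we may ignore it. Then

$$L=L_t=U_1\odot U_2\odot U_3,\qquad\hat L=\hat L_t=U_1M_1\odot U_2M_2\odot U_3M_3,\qquad M_i=\mathrm{Id}+E_i.$$

The $E_i$ are the previous error matrices or their conjugates. They are independent of the Gaussian matrices $U_i$.

The entries of $\Sigma_i-\mathrm{Id}=M_i^HM_i-\mathrm{Id}$ have modulus $\prec\omega$, and the rows of $\Sigma_i$ have norm $\prec1$. By Cauchy–Schwarz, the absolute row sums of $\Sigma_1*\Sigma_2*\Sigma_3-\mathrm{Id}$ are $\prec\omega$. Lemma 5.2(i) gives $\|\hat L^H\hat L-\mathrm{Id}\|\prec\omega$. Since also $\|U_iE_ie_r\|\prec\omega$, the matrix $W=\hat L(\hat L^H\hat L)^{-1}$ satisfies (5.3). Moreover,

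$$\mathrm{Id}-L^HW=\Gamma(\hat L^H\hat L)^{-1},\qquad\Gamma=(\hat L-L)^H\hat L.$$

It remains to prove $\|\Gamma\|_F\prec\omega\max_i\|E_i\|_F$.

Telescoping $\hat L-L$ writes $\Gamma$ as a sum of three Hadamard products. In each product the $i$th factor is $V_i^HU_i^HU_iM_i$, where $V_j=E_j$ for one index $j$ and $V_i\in\{\mathrm{Id},M_i\}$ for the other two. Split every factor into its mean $V_i^HM_i$ and its fluctuation. Row $s$ of the mean has norm $\prec\|V_ie_s\|$. By the scalar Bernstein inequality, the entries in row $s$ of the fluctuation have modulus $\prec\|V_ie_s\|/\sqrt{n_i}$.

Put $\eta_s=\|E_je_s\|$. Row $s$ of the expanded product has three kinds of terms.

- *Three means.* The diagonal entry of $E_j^HM_j$ is $\eta_s^2\prec\omega\eta_s$, because $E_j$ has zero diagonal. The off-diagonal entries of the other two means have modulus $\prec\omega$. So the row has norm $\prec\omega\eta_s$.
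- *Both means and fluctuations.* Use the Euclidean bound for one mean and entrywise bounds for the other factors. The row has norm $\prec\eta_s/\sqrt n\le\omega\eta_s$.
- *Three fluctuations.* The row has norm $\prec\eta_s\sqrt{R/(n_1n_2n_3)}\prec\omega\eta_s$.

Squaring and summing over $s$ completes the induction. □

### 5.3. Arbitrary accuracy

*Proof of Theorem 2.1.* For any fixed $p$, a sufficiently large $T$ in Proposition 5.3 gives all the directions $a_r,b_r$ with error at most $n^{-p}$.

The matrix $Y$ contains the fourth-order tensor with weights $\lambda_r$ and independent Gaussian factors $A_0,\bar A'_0,B_0,\bar B'_0$. Let $\hat x_r^{(1)},\dots,\hat x_r^{(4)}$ be the normalized estimates of their $r$th columns. Parametrize the $r$th term as

$$c_r\,(\hat x_r^{(1)}+v_r^{(1)})\circ\cdots\circ(\hat x_r^{(4)}+v_r^{(4)}),\qquad v_r^{(i)}\perp\hat x_r^{(i)}.$$

At the true parameters, $|c_r|\ge1/(2\kappa)$ and the $v_r^{(i)}$ are $o(1)$. The parametrization of each term is therefore well conditioned. By Lemma 5.2(ii), the Jacobian of the sum has smallest singular value at least $c$. Within unit distance of the true parameters, the second derivative is at most $n^{C_2}$, where $C_2$ depends only on $\kappa$.

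Start with $v_r^{(i)}=0$ and find the $c_r$ by linear least squares. The initial error is at most $n^{C_3-p}$, where $C_3$ also depends only on $\kappa$. The residual vanishes at the true parameters. By Taylor's formula, a Gauss–Newton step thus takes an error $\eta\le c'n^{-C_2}$ to at most $Cn^{C_2}\eta^2$. With $p=C_2+C_3+1$, which fixes $T$, the iteration converges quadratically.

We now know $L_0$ and $L'_0$ up to column scaling, to any accuracy. Both are well conditioned by Lemma 5.2(i). Solving linear systems with the known matrices $A\Lambda L_0^H$ and $B\Lambda L_0'^H$ gives the directions of all $a_r$ and $b_r$. A last linear least squares problem gives the coefficients of the normalized terms in $Y$. Its condition number is polynomial in $n$, since the restrictions of these terms to the subtensor are nearly orthogonal.

Algorithm 1 costs $(IJ)^{C(1+R/IJ)}$, and the remaining steps cost $n^C\log(1/\delta)$. The total failure probability is $O(n^{-2})$. □

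## 6. Extension to Higher-Order Tensors

### 6.1. Symmetric fourth-order tensors

The fourth-order cumulant of a mixture of $R$ independent sources, with mixing vectors $m_r\in\mathbb F^n$ and kurtoses $\lambda_r$, is

$$\mathcal C=\sum_{r=1}^R\lambda_r\,m_r\circ\bar m_r\circ m_r\circ\bar m_r, \tag{6.1}$$

up to the order of the modes [5].

**Theorem 6.1.** *Fix $0<\varepsilon<1$ and $\kappa\ge1$, and let $n$ be sufficiently large. Let $M=[m_1,\dots,m_R]$ be Gaussian with $2\le R\le n^{3-\varepsilon}$, and assume (2.2). For $0<\delta<1/2$, with probability $1-O(1/n)$, all terms of (6.1) can be computed from $\mathcal C$ to Frobenius error $\delta$ at cost $n^{C(1+R/n^2)}\log(1/\delta)$.*

*Proof.* Split the rows of $M$ into two halves $A$ and $B$. Take the entries of $\mathcal C$ with the first two indices in the first half and the last two in the second. After rescaling, they form a matrix of the form (2.1). Apply Theorem 2.1 with $\varepsilon/2$.

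Its proof gives the well conditioned matrix $L_0$ up to column scaling, to any accuracy. The matrix $M\Lambda L_0^H$ consists of known multiples of entries of $\mathcal C$, so one linear solve gives the directions of the full vectors $m_r$. The coefficients follow by least squares as in section 5.3. □

### 6.2. Tensors of order $N$ with a semi-unitary factor

Since $B$ is deterministic in Theorem 2.3, it may combine several modes.

**Corollary 6.2.** *Fix $N\ge3$, $0<\varepsilon<1$ and $\kappa\ge1$, and let $n$ be sufficiently large. Consider a PD of order $N$ with one semi-unitary factor and $N-1$ independent Gaussian factors of size $n\times R$. Let the squared weights satisfy (2.2), and let $2\le R\le n^{N-\varepsilon}$. With probability $1-O(n^{-2})$, the directions of all columns of the Gaussian factors can be computed from the Gram matrix $Y$ with error at most $n^{-\varepsilon/3}$. The cost is $n^{C(1+R/n^{N-1})}$, where $C$ also depends on $N$.*

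*Proof.* Absorb the column norms into the weights. Let $A$ be the first Gaussian factor and $B$ the Khatri–Rao product of the others, so that $I=n$ and $J=n^{N-2}$. A column $b$ of $B$ satisfies $\mathbb Ebb^H=\mathrm{Id}/J$.

After reordering, $\mathbb E(bb^H)^{\otimes2}$ is a Kronecker power of a matrix in (5.1). That matrix has eigenvalue at most $1/n$ on the vectorized identity and norm at most $2/n^2$ on its complement. The power therefore has norm at most $2/(nJ)$ on the kernel of $\Phi$. By (T2), except with negligible probability,

$$\|B\|^2\le C(R/n^{N-2}+\log^2n),\qquad\nu^2\le C(R/n^{N-1}+\log^2n).$$

Also $\mu\prec n^{-1/2}$. Theorem 2.3 applies with $\ell=\lceil C(1+R/n^{N-1})\rceil$ and $\gamma\prec n^{-\varepsilon/2}$. Applying (1.2) to the unfoldings of each $\hat b_r$ gives the vectors of the individual modes. □

## 7. Conclusion

A semi-unitary factor makes a polyadic decomposition identifiable far beyond $IJ$ terms. We showed that for Gaussian factors with comparable weights and large, polynomially related dimensions, the other two factors can also be computed there. The cost is polynomial for every fixed ratio $R/IJ$. Its exponent grows at most linearly in this ratio, up to within a factor $\min(I,J)^\varepsilon$ of the parameter count. The same method passes the bound of $n^2$ terms for random symmetric fourth-order tensors.

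The proofs use the randomness of at least one factor in an essential way. They do not show that every generic decomposition with $R>IJ$ can be computed in polynomial time, and we leave that question open.

## References

[1] V. Bhattiprolu, V. Guruswami and E. Lee, *Sum-of-squares certificates for maxima of random tensors on the sphere*, Proc. APPROX/RANDOM, 2017.

[2] A. Taveira Blomenhofer and A. Casarotti, *Nondefectivity of invariant secant varieties*, arXiv:2312.12335.

[3] A. Buchholz, *Operator Khintchine inequality in non-commutative probability*, Math. Ann., 319 (2001), pp. 1–16.

[4] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[5] L. De Lathauwer, J. Castaing and J.-F. Cardoso, *Fourth-order cumulant-based blind identification of underdetermined mixtures*, IEEE Trans. Signal Process., 55 (2007), pp. 2965–2973.

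[6] A. C. Doherty, P. A. Parrilo and F. M. Spedalieri, *Complete family of separability criteria*, Phys. Rev. A, 69 (2004), 022308.

[7] I. Domanov and L. De Lathauwer, *Canonical polyadic decomposition of third-order tensors: relaxed uniqueness conditions and algebraic algorithm*, Linear Algebra Appl., 513 (2017), pp. 342–375.

[8] U. Haagerup and S. Thorbjørnsen, *Random matrices and K-theory for exact C\*-algebras*, Doc. Math., 4 (1999), pp. 341–450.

[9] M. B. Hastings, *Classical and quantum algorithms for tensor principal component analysis*, Quantum, 4 (2020), 237.

[10] S. B. Hopkins, T. Schramm and J. Shi, *A robust spectral algorithm for overcomplete tensor decomposition*, Proc. COLT, 2019.

[11] P. Jain, P. Netrapalli and S. Sanghavi, *Low-rank matrix completion using alternating minimization*, Proc. STOC, 2013.

[12] N. Johnston, B. Lovitz and A. Vijayaraghavan, *Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond*, Proc. FOCS, 2023.

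[13] P. K. Kothari and J. Xu, *Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices*, preprint, 2025.

[14] C. Lancien, *k-extendibility of high-dimensional bipartite quantum states*, Random Matrices Theory Appl., 5 (2016).

[15] T. Ma, J. Shi and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, Proc. FOCS, 2016.

[16] P. Raghavendra, S. Rao and T. Schramm, *Strongly refuting random CSPs below the spectral threshold*, Proc. STOC, 2017.

[17] T. Schramm and D. Steurer, *Fast and robust tensor decomposition with applications to dictionary learning*, Proc. COLT, 2017.

[18] M. Sørensen, L. De Lathauwer, P. Comon, S. Icart and L. Deneire, *Canonical polyadic decomposition with orthogonality constraints*, preprint. Journal version: *Canonical polyadic decomposition with a columnwise orthonormal factor matrix*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1190–1213.

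[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[21] A. S. Wein, *Average-case complexity of tensor decomposition for low-degree polynomials*, Proc. STOC, 2023.

[22] A. S. Wein, A. El Alaoui and C. Moore, *The Kikuchi hierarchy and tensor PCA*, Proc. FOCS, 2019.
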